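\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Sharp Integrability Threshold for Lagrange Multipliers\\
in Lipschitz-Constrained Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study loss minimization under a pointwise bound on the Hilbert--Schmidt
norm of the Jacobian, a model of adversarially robust learning due to
Krishnan, Al Makdah and Pasqualetti. Their main theorem states that the
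Lagrange multiplier of the constraint is a unique integrable function whenever
the data distribution is absolutely continuous. We show that, for
vector-valued models, this conclusion is governed by an integrability
threshold, and that the threshold is $L^2$. If the input density is square
integrable, then an integrable multiplier exists and is unique, in all
dimensions and even when the model reaches the boundary of the output set. It
satisfies $L^p$ bounds for $2\le p<\infty$ with explicit, dimension-free
constants, and it gives the derivative of the optimal loss under local changes
of the Lipschitz bound. Conversely, with at least three inputs and two
outputs, we construct a least-squares problem whose input density lies in
$L^p$ for every $p<2$ and which has no integrable multiplier. The same proofs
show that the vector-valued Beckmann problem has a unique optimal flux for
$L^2$ sources, and that below $L^2$ it may have no absolutely continuous one.
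\end{abstract}

\section{Introduction}\label{sec:intro}

A model whose output can change quickly with its input is exposed to
adversarial attacks, and a hard bound on its derivative is a direct way to
limit this exposure. The price of the bound, in nominal performance, is
recorded by its Lagrange multiplier. If the multiplier is a uniquely
determined function, it tells us how much loss is paid for robustness at each
point of the input space. For models with several outputs, such as multiclass
classifiers, the existence of such a function is a delicate matter.

We study this question for the problem posed by Krishnan, Al Makdah and
Pasqualetti~\cite{KAP}:
\begin{align}\label{eq:problem}
 \inf_{f\in W^{1,\infty}(\X;\Y)}\
 \underbrace{\mathbb{E}_{(x,y)\sim\sigma}\left[\ell(f(x),y)\right]}_{L_\sigma(f)},
 \qquad\text{s.t.}\quad |\nabla f|\le\alpha\ \text{ a.e. in }\X .
\end{align}
Here $\X\subset\R^d$ and $\Y\subset\R^m$ are convex and compact, $\ell$ is a
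strictly convex loss, $\sigma$ is the data distribution, and $|\nabla f|$ is
the Hilbert--Schmidt (H-S) norm of the Jacobian. Theorem~2.1 of~\cite{KAP}
asserts that, for every absolutely continuous $\sigma$, the Lagrangian has a
unique saddle point, whose multiplier is an integrable weight in a Poisson
equation. Abstract duality only provides multipliers in $(L^\infty)^*$. The
proof in~\cite{KAP} argues that each of these is a function, and infers their
uniqueness from the strict convexity of the loss. Both steps fail in an
elementary example, given in Section~\ref{sec:positive}, so we do not rely on
that theorem.

\textbf{Contributions.} We determine the integrability of the input density
$\rho$ that guarantees a unique integrable multiplier, and we strengthen the
conclusion in that range. First, in Section~\ref{sec:positive}, we prove
existence and uniqueness for $\rho\in L^2$ and all $d$ and $m$. No smoothness
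of $\rho$, of $\X$, or of the conditional law of the labels is needed. We also
obtain dimension-free $L^p$ bounds, a weighted second-order estimate for the
minimizer, and a sensitivity formula for the optimal loss.

Second, in Section~\ref{sec:negative}, we show that the exponent $2$ cannot be
lowered when $d\ge3$ and $m\ge2$. The example meets the hypotheses
of~\cite[Theorem~2.1]{KAP}, so that theorem is false in its stated generality.
Both results carry over to optimal transport of vector-valued measures.

\textbf{Related work.} For $m=1$ and an inactive output constraint, the
multiplier times $\rho$ is a transport density in the sense of Evans and
Gangbo~\cite{EG}. Scalar transport densities are unique and integrable for
$L^1$ data~\cite{Amb,FM}, and they inherit $L^p$ bounds from the
data~\cite{DP,DEP,San}. The uniqueness proofs use optimal plans and transport
rays, a description that is lost for $m\ge2$. For scalar problems with a
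gradient constraint and an obstacle, $L^p$ multipliers are constructed
in~\cite{AS}.

Less is available for systems. Rodrigues and Santos~\cite[Section~2.3]{RS}
give multipliers in $(L^\infty)^*$ and remark that further properties are in
general unknown outside the scalar case. Duality and algorithms for
vector-valued transport in flux form are developed in~\cite{RCLO,TMM}.
Ciosmak~\cite[Section~1.7]{Cio} works with the operator norm and asks whether
vector-valued transport densities inherit absolute continuity from the data.
Our results answer the H-S version of his question. For the H-S norm without
sources, Katzourakis and Moser~\cite{KM}, extending work of Evans and
Yu~\cite{EY}, construct measure-valued fluxes; see also~\cite{Mos}. Inner
variations and weighted second-order bounds, which we use below, have
counterparts in that line of work.

Several of our tools are borrowed. The $L^p$ estimate adapts to systems the
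integration by parts of De Pascale, Evans and Pratelli~\cite{DEP}, which is
the closest earlier work. The uniqueness proof uses a commutator and
renormalization argument in the manner of DiPerna and Lions~\cite{DL}. The
reduced system behind the counterexample is the optimality system for harmonic
maps into Wasserstein space~\cite{Bre,Lav}. Steering a harmonic function by
many small holes goes back to homogenization~\cite{CM}, and we detect the
singularity of an infinite product by Kakutani's square-root
argument~\cite{Kak}. To our knowledge, vector-valued uniqueness for $L^2$ data
and the loss of absolute continuity below $L^2$ are new.

\textbf{Notation.} Jacobians are $m\times d$ matrices, $P:Q$ is the H-S inner
product, and $\dv$ acts on rows. Integrals and norms $\|\cdot\|_p$ refer to
Lebesgue measure unless another measure is shown. The normal cone of $\Y$ at
$y$ is $N_\Y(y)=\{\zeta:\zeta\cdot(y'-y)\le0\text{ for all }y'\in\Y\}$. We
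write $\T=\R/2\pi\mathbb{Z}$. The constant $C$ may change from line to line.

\section{Lipschitz-constrained loss minimization with a square-integrable
density}\label{sec:positive}

In this section we state the positive results. Let $\X$ be the closure of a
bounded, open, convex set $\Omega\subset\R^d$. Let $\Y\subset\R^m$ be convex,
compact and contained in a ball of radius $R$, and let $\alpha>0$. The
probability measure $\sigma$ on $\X\times\Y$ has input marginal
$\mu=\rho\,dx$, with $\rho>0$ a.e. The law of the labels is arbitrary, so
discrete labels are allowed. The loss $\ell$ is strictly convex and
differentiable in its first argument, and $\ell$ and $\nabla_1\ell$ are
continuous on $\Y\times\Y$. We set
\[
 K=\max_{\Y\times\Y}|\nabla_1\ell|,\qquad
 g_f(x)=\mathbb{E}\left[\nabla_1\ell(f(x),y)\mid x\right],\qquad
 G_f=\tfrac12\left(|\nabla f|^2-\alpha^2\right).
\]
As in~\cite{KAP}, the Lagrangian of Problem~\eqref{eq:problem} is
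\begin{align*}
 \mathcal{L}_\sigma(f,\lambda)=L_\sigma(f)+\lambda(G_f),\qquad
 f\in W^{1,\infty}(\X;\Y),\quad \lambda\in L^\infty(\X)^*_{\ge0},
\end{align*}
and a function $\lambda\in L^1(\X,\mu)$ acts by
$\lambda(\psi)=\int\psi\lambda\,d\mu$. To describe local changes of the
Lipschitz bound, we define
\begin{align*}
 J(\psi)=\inf\left\{L_\sigma(f): f\in W^{1,\infty}(\X;\Y),\
 G_f\le\psi\text{ a.e.}\right\},\qquad\psi\in L^\infty(\X).
\end{align*}

\begin{theorem}\textbf{\textit{(Unique multiplier for square-integrable
densities)}}\label{thm:main}
Let $\rho\in L^2(\Omega)$. Problem~\eqref{eq:problem} has a unique minimizer
$f^*$, and $\mathcal{L}_\sigma$ has exactly one saddle point
$(f^*,\lambda^*)$ with $\lambda^*\in L^1(\X,\mu)$. It has the following
properties.
\begin{enumerate}
\item \textit{Stationarity:} There is a unique $\zeta\in L^\infty(\X;\R^m)$,
with $\zeta\in N_\Y(f^*)$ a.e., such that in the weak sense
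\begin{align}\label{eq:poisson}
 -\frac1\rho\dv\left(\rho\lambda^*\nabla f^*\right)+g_{f^*}+\zeta=0
 \ \text{ in }\Omega,\qquad
 \rho\lambda^*\nabla f^*\,\mathbf{n}=0\ \text{ on }\partial\Omega .
\end{align}
\item \textit{Feasibility and complementary slackness:}
$|\nabla f^*|\le\alpha$, $\lambda^*\ge0$ and
$\lambda^*(|\nabla f^*|-\alpha)=0$ a.e.
\item \textit{Integrability:} For every $2\le p<\infty$,
\begin{align}\label{eq:Lp}
 \|\rho\lambda^*\|_p\le\frac{pRK}{\alpha^2}\,\|\rho\|_p .
\end{align}
\item \textit{Second-order regularity:} For every $\Omega'\Subset\Omega$ there
is a $C$ such that, for all small $z\in\R^d$,
\[
 \left\|\rho\lambda^*\left(\nabla f^*(\cdot+z)-\nabla f^*\right)
 \right\|_{L^2(\Omega')}\le C|z| .
\]
\item \textit{Other saddle points:} Every saddle point $(f,\lambda)$ with
$\lambda\in L^\infty(\X)^*_{\ge0}$ satisfies $f=f^*$ and
$\lambda(\psi)=\int\psi\lambda^*d\mu$ for all $\psi\in C(\X)$.
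\item \textit{Sensitivity:} For $\psi\in C(\X)$, the function
$t\mapsto J(t\psi)$ is differentiable at $0$, with derivative
$-\int\psi\lambda^*d\mu$.
\end{enumerate}
\end{theorem}

The term $\zeta$ is the reaction of the output constraint $f(x)\in\Y$. It
vanishes where $f^*$ lies in the interior of $\Y$, and there
\eqref{eq:poisson} is the equation of~\cite{KAP}. If
$0<\rho_-\le\rho\le\rho_+$, then \eqref{eq:Lp} gives
\[
 \|\lambda^*\|_{L^p(\X,\mu)}\le p\,\frac{\rho_+}{\rho_-}\,
 \frac{RK}{\alpha^2},\qquad 2\le p<\infty ,
\]
so the multiplier is exponentially integrable. By the sensitivity formula, the
marginal price of robustness then cannot be concentrated on a small set of
inputs.

The proof passes through the case of a linear loss, whose dual is the
vector-valued Beckmann problem
\begin{align}\label{eq:beckmann}
 \min_V\left\{|V|(\X),\qquad\text{s.t.}\quad
 \int_\X\nabla\varphi:dV=\int_\Omega g\cdot\varphi
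 \quad\text{for all }\varphi\in C^1(\R^d;\R^m)\right\}.
\end{align}
Here $V$ ranges over $\R^{m\times d}$-valued measures on $\X$, and $|V|$ is
the total variation for the H-S norm.

\begin{theorem}\textbf{\textit{(Vector-valued transport
density)}}\label{thm:beckmann}
Let $g\in L^2(\Omega;\R^m)$ have integral zero. Then
Problem~\eqref{eq:beckmann} has a unique minimizer $V$. It is absolutely
continuous, and $\|V\|_p\le p\diam(\Omega)\|g\|_p$ for $2\le p<\infty$.
\end{theorem}

The main difficulty in both theorems is that a priori estimates only describe
those multipliers that arise as limits of an approximation scheme. We first
show that such limits are regular enough to be unique
(Proposition~\ref{prop:unique}). We also tilt the scheme by an arbitrary test
function $\psi$, so that its limit maximizes $\lambda(\psi)$ among all
multipliers (Proposition~\ref{prop:exist}). Since the limit cannot depend on
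$\psi$, all multipliers agree on test functions.

We end this section with an example showing that $C(\X)$ cannot be replaced by
$L^\infty(\X)$ in item~5. Let $x$ be uniform on $[-1,1]\times[0,1]$, and let
$y$ be $2x_1$ plus independent noise, uniform on $[-1,1]$. Take $\Y=[-3,3]$,
$\ell(v,y)=\frac12(v-y)^2$ and $\alpha=1$. Then $f^*=x_1$, $g_{f^*}=-x_1$ and
$\lambda^*=(1-x_1^2)/2$. Put
\[
 E_n=\bigcup_{j=0}^{n-1}\left[\frac jn,\frac{j+2^{-n}}n\right],\qquad
 \lambda_n=2^n\,\mathbf{1}_{E_n}(x_2)\,\lambda^* .
\]
For Lipschitz $\varphi$, an integration by parts in $x_1$ gives
\[
 \int\lambda_n\,\partial_1\varphi\,d\mu
 =\int 2^n\mathbf{1}_{E_n}(x_2)\,x_1\varphi\,d\mu
 \longrightarrow\int x_1\varphi\,d\mu .
\]
Hence $(f^*,\lambda)$ is a saddle point for every weak-$*$ cluster point
$\lambda$ of $(\lambda_n)$ in $(L^\infty)^*$. For each $N$, this nonzero
functional is carried by $\{x_2\in\bigcup_{n>N}E_n\}$, a set of $\mu$-measure
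at most $2^{-N}$. It is therefore not a function.

\section{Singular multipliers and sharpness of the
threshold}\label{sec:negative}

In this section we show that square integrability is the right hypothesis.
This is in contrast with scalar transport, where $L^1$ data
suffice~\cite{Amb,FM}.

\begin{theorem}\textbf{\textit{(No integrable multiplier below
$L^2$)}}\label{thm:singular}
Let $d\ge3$, $m\ge2$, $\alpha>0$ and $\ell(v,y)=\frac12|v-y|^2$. There are a
convex body $\X\subset\R^d$, a ball $\Y\subset\R^m$ and an absolutely
continuous probability measure $\sigma$ on $\X\times\Y$ such that:
\begin{enumerate}
\item the input density $\rho$ is bounded away from zero and lies in $L^p$ for
every $p<2$;
\item the minimizer $f^*$ of Problem~\eqref{eq:problem} is $C^1$ and takes
values in the interior of $\Y$;
\item $\mathcal{L}_\sigma$ has no saddle point with $\lambda\in L^1(\X,\mu)$.
\end{enumerate}
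On the same domain there is a $g\in\bigcap_{p<2}L^p$ with integral zero for
which no minimizer of Problem~\eqref{eq:beckmann} is absolutely continuous.
\end{theorem}

Adding $|y|^2$ to the loss makes it jointly strictly convex and changes none
of these statements.

The construction starts from the projection $(x,z)\mapsto x$ of
$\R^2\times\R$ onto $\R^2$. For this map, any weight that depends only on $z$
solves the homogeneous Poisson equation, however singular the weight is. We
surround a cylinder $\{|x|<1\}$ by infinitely many thin shells. Across each
shell the weight is multiplied by a rapidly oscillating function of $z$, so
that a singular infinite product arrives in the cylinder. To achieve this, we
bend the planes $z=\text{const}$ along a function of $x$ that is nearly
harmonic outside many tiny holes. The constraint is allowed to be slack in the
holes, so the weight must be cut off around them. The source term created by
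the cutoff can be made small in $L^p$ when $p<2$.

\section{Conclusion}\label{sec:conclusion}

We have shown that Lipschitz-constrained loss minimization has a unique
integrable multiplier whenever the input density is square integrable, with
bounds that do not depend on the dimension. For $d\ge3$ and $m\ge2$, no
smaller Lebesgue exponent guarantees that an integrable multiplier exists.

Three questions are not settled here. We do not know whether densities below
$L^2$ can produce singular multipliers when $d=2$, nor whether a bounded
density gives a bounded weight $\rho\lambda^*$. Finally, like the theorem
of~\cite{KAP}, our results concern the H-S norm of the Jacobian. A bound on
the operator norm leads to matrix-valued multipliers~\cite{Cio} and is not
covered.

\section{Broader impact}
The results are mathematical. They identify when the multiplier of a
Lipschitz constraint can be read as a pointwise price of robustness, and they
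have no direct bearing on any deployed system.

\appendix

\section{Mathematical preliminaries}\label{app:prelim}

We collect four standard facts.

\textbf{$H^2$ regularity.} Let $U$ be a smooth bounded domain, and let
$\mathcal{A}(x,P)$ be smooth, globally Lipschitz, and uniformly strongly
monotone in $P\in\R^{m\times d}$. Suppose that $v\in H^1(U;\R^m)$,
$h\in L^2$, and
$\int_U\mathcal{A}(x,\nabla v):\nabla\varphi=\int_Uh\cdot\varphi$ for all
$\varphi\in H^1$. Then $v\in H^2(U)$, and $\mathcal{A}(x,\nabla v)\in H^1(U)$
has zero normal trace. Indeed, after flattening the boundary, difference
quotients control the tangential derivatives of $\nabla v$. The equation then
puts the normal column of $\mathcal{A}(x,\nabla v)$ in $H^1$. By strong
monotonicity, the normal derivative of $v$ is a Lipschitz function of this
column and of the tangential derivatives of $v$.

\textbf{Tangent fields on convex domains.} If $U$ is smooth, bounded and
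convex, and $Z\in H^1(U;\R^d)$ has zero normal trace,
then~\cite[Theorem~3.1.1.1]{Gri}
\begin{align}\label{eq:grisvard}
 \int_U\sum_{j,l}\partial_jZ_l\,\partial_lZ_j\le\int_U(\dv Z)^2 .
\end{align}

\textbf{Characteristics.} Consider a scalar equation
$\mathcal{F}(r,\omega,\phi,\partial_r\phi,\nabla_\omega\phi;\delta)=0$ on
$[r_-,r_+]\times\T^2$, with $\mathcal{F}$ smooth in all arguments. Suppose
that $\phi=0$ is a solution for $\delta=0$, and that the derivative of
$\mathcal{F}$ with respect to $\partial_r\phi$ does not vanish along it. If
$\delta$ is small and $\phi_0\in C^\infty(\T^2)$ is small in $C^2$, then there
is a smooth solution with $\phi=\phi_0$ at $r=r_-$, and
\begin{align}\label{eq:char}
 \|\phi\|_{C^2}\to0\qquad\text{as}\qquad|\delta|+\|\phi_0\|_{C^2}\to0 .
\end{align}
To see this, note that for $C^1$-small $\phi$ the implicit function theorem
puts the equation in the form
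$\partial_r\phi=H(r,\omega,\phi,\nabla_\omega\phi;\delta)$. The characteristic
flow in $(\omega,\phi,\nabla_\omega\phi)$ is
smooth~\cite[Section~3.2]{Eva}, and it preserves the zero section when
$\delta=0$. It therefore carries the graph of $(\phi_0,\nabla\phi_0)$ to
$C^1$-small graphs over $\T^2$, which gives the solution
and~\eqref{eq:char}. The same form of the equation shows that smooth
$C^1$-small solutions are determined by their initial values. It also shows
that two such solutions on adjacent $r$-intervals join smoothly if they agree
on the common face.

\textbf{Subdifferentials.} Let $J$ be a convex function on a Banach space,
bounded near $0$. Then $\partial J(0)$ is nonempty, and the one-sided
derivative of $J$ at $0$ in a direction $\psi$ is
$\max\{\xi(\psi):\xi\in\partial J(0)\}$~\cite[Section~2.4]{BS}.

\section{Regular multipliers for a linear loss}\label{app:linear}

In this section $g\in L^2(\Omega;\R^m)$, and $u:\X\to\R^m$ is Lipschitz with
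$|\nabla u|\le1$. We write $A=\nabla u^\tp\nabla u$. A nonnegative
$a\in L^2(\Omega)$ is a \emph{regular multiplier} for $(u,g)$ if:
\begin{enumerate}
\item[(R1)] $a(1-|\nabla u|)=0$ a.e., and
$\int a\nabla u:\nabla\varphi=\int g\cdot\varphi$ for all Lipschitz
$\varphi:\X\to\R^m$;
\item[(R2)] $\int aA:\nabla\xi=\int(\nabla u^\tp g)\cdot\xi$ for all
$\xi\in C^\infty(\R^d;\R^d)$;
\item[(R3)] for each $\Omega'\Subset\Omega$, we have
$\|a(\nabla u(\cdot+z)-\nabla u)\|_{L^2(\Omega')}=O(|z|)$ as $z\to0$.
\end{enumerate}

\begin{proposition}\textbf{\textit{(Uniqueness)}}\label{prop:unique}
Let $a_i$ be a regular multiplier for $(u,g_i)$, $i=1,2$. If
$\nabla u^\tp g_1=\nabla u^\tp g_2$ a.e., then $a_1=a_2$.
\end{proposition}

\begin{proof}
\emph{(i) Renormalization.} Let $w=a_1-a_2$, so that $\dv(wA)=0$ in $\Omega$
by (R2). Fix $\chi\in C_c^\infty(\Omega)$, and let $w_\eps=w*\eta_\eps$ for a
standard mollifier $\eta_\eps$. For small $\eps$ and a.e.\ $x\in\supp\chi$,
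\[
 A(x)\nabla w_\eps(x)
 =\int w(x-z)\left(A(x)-A(x-z)\right)\nabla\eta_\eps(z)\,dz .
\]
We have $|A(x)-A(x')|\le2|\nabla u(x)-\nabla u(x')|$ and
$\int|z||\nabla\eta_\eps|\le C$. By (R3) and Minkowski's inequality,
$A\nabla w_\eps$ is therefore bounded in $L^2(\supp\chi)$. Let $Z$ be a weak
limit along a subsequence.

Put $\theta_j(s)=\tanh(js)$ and test $\dv(wA)=0$ with
$\theta_j(w_\eps)\chi x$. Since $w\theta_j'(w_\eps)\to w\theta_j'(w)$ in
$L^2$, letting $\eps\to0$ gives
\[
 \int w\theta_j(w)\,A:\nabla(\chi x)+\int w\theta_j'(w)\,\chi\,x\cdot Z=0 .
\]
As $j\to\infty$, $w\theta_j'(w)$ tends to zero boundedly and
$w\theta_j(w)\to|w|$. Hence $\int|w|A:\nabla(\chi x)=0$. The trace of $A$ is
$1$ where $w\ne0$, so
\begin{align}\label{eq:cutoff}
 \int\chi|w|=-\int|w|\,x\cdot A\nabla\chi
 \le C\int(a_1+a_2)\,|\nabla u\nabla\chi| .
\end{align}

\emph{(ii) Removal of the cutoff.} We may assume $0\in\Omega$. Let $q$ be the
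Minkowski gauge of $\Omega$. Mollifying $q$ gives smooth convex functions
$q_\delta$ with $q\le q_\delta\le q+\delta$ and $|\nabla q_\delta|\le C$. Let
$\theta$ be smooth, with $\theta=0$ on $(-\infty,1-2\delta]$, $\theta=1$ on
$[1-\delta,\infty)$ and $0\le\theta'\le2/\delta$. Then
$\chi=1-\theta(q_\delta)$ belongs to $C_c^\infty(\Omega)$. It equals $1$ in
$\Omega\setminus S$, where $S=\{1-3\delta<q<1\}$ has measure at most
$C\delta$. Use $\xi=\theta(q_\delta)\nabla q_\delta$ in (R2). Since
$A:\nabla^2q_\delta\ge0$,
\[
 \int a_i\,\theta'(q_\delta)\,|\nabla u\nabla q_\delta|^2\le C\int_S|g_i| .
\]
By the Cauchy--Schwarz inequality,
\[
 \left(\int a_i|\nabla u\nabla\chi|\right)^2
 \le\frac C\delta\int_Sa_i\int_S|g_i|
 \le C\|a_i\|_{L^2(S)}\|g_i\|_{L^2(S)}\longrightarrow0
 \qquad(\delta\to0).
\]
Now \eqref{eq:cutoff} gives $w=0$.
\end{proof}

\begin{proposition}\textbf{\textit{(Existence with a prescribed
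tilt)}}\label{prop:exist}
Let $\psi\in C_c^\infty(\Omega)$ and $\Lambda\in\R$. Suppose that, for all
$t>0$ and all Lipschitz $v:\X\to\R^m$,
\begin{align}\label{eq:tilt}
 |\nabla v|^2\le1-t\psi\ \text{ a.e.}\quad\Longrightarrow\quad
 2\int g\cdot(v-u)\le-t\Lambda .
\end{align}
Then for every $R'>\|u\|_\infty$ there is a regular multiplier $a$ for $(u,g)$
with $\int\psi a\ge\Lambda$ and $\|a\|_p\le pR'\|g\|_p$ for $2\le p<\infty$.
\end{proposition}

\begin{proof}
\emph{(i) A penalized problem.} Let $\kappa=(1+|g|)/(R'-\|u\|_\infty)$, so
that $|u+g/\kappa|\le R'$ in $\Omega$. Extend $g$, $\kappa$ and $\psi$ by
zero, and extend $u$ to a Lipschitz map on $\R^d$. Choose decreasing smooth
bounded convex domains $\Omega_k\supset\X$ with
$|\Omega_k\setminus\Omega|\to0$. Let $\beta_k$ be smooth and nondecreasing,
equal to $1/k$ on $(-\infty,1]$ and to $k$ on $[1+1/k,\infty)$. Put
$F_k(s)=\int_1^s\beta_k$. For $t>0$ with $t\|\psi\|_\infty<1$, consider
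\[
 \int_{\Omega_k}F_k\left(|\nabla v|^2+t\psi\right)
 +\int_\Omega\kappa\,|v-u-g/\kappa|^2,\qquad v\in H^1(\Omega_k;\R^m).
\]
This functional is strictly convex, coercive, lower semicontinuous, and finite
on bounded maps. Let $v$ be its minimizer. Projection onto the ball of radius
$R'$ increases neither term, so $|v|\le R'$. Write
\[
 s=|\nabla v|^2+t\psi,\qquad b=\beta_k(s),\qquad h=g-\kappa(v-u).
\]
These functions depend on $k$ and $t$, while the constants $C$ below do not.
We have $|h|\le C(1+|g|)$, and
\begin{align}\label{eq:EL}
 \int_{\Omega_k}b\,\nabla v:\nabla\varphi=\int_\Omega h\cdot\varphi
\end{align}
for all bounded $\varphi\in H^1(\Omega_k;\R^m)$, hence for all
$\varphi\in H^1$. By Appendix~\ref{app:prelim}, $v\in H^2(\Omega_k)$, and
$b\nabla v\in H^1$ has zero normal trace. Since $\beta_k'$ has compact
support, $b\in H^1\cap L^\infty$.

\emph{(ii) Integral estimates.} This step follows the method of~\cite{DEP}.
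Norms are taken over $\Omega_k$. For $p\ge2$ put
\[
 c=b^{p/2},\qquad Y=b^{p/2-1}\nabla v\nabla b,\qquad H=b^{p/2-1}h,\qquad
 \tau=\left(\tfrac t2\|\Delta\psi\|_\infty\right)^{1/2}.
\]
The matrix field $Z=c\nabla v\in H^1$ has zero normal trace, and
$\dv Z=(\frac p2-1)Y-H$. By the symmetry of $\nabla^2v$, its rows $Z^i$
satisfy
\[
 \sum_{i,j,l}\partial_jZ^i_l\,\partial_lZ^i_j
 =\frac{p^2}4|Y|^2+c^2|\nabla^2v|^2+c\nabla c\cdot\nabla|\nabla v|^2 .
\]
Because $\nabla c\cdot\nabla s\ge0$, the integral of the last term is at least
$-t\int c\nabla c\cdot\nabla\psi=\frac t2\int c^2\Delta\psi$. Thus
\eqref{eq:grisvard} gives
\begin{align}\label{eq:bochner}
 \frac{p^2}4\|Y\|_2^2+\|c\nabla^2v\|_2^2
 \le\left\|\left(\tfrac p2-1\right)Y-H\right\|_2^2+\tau^2\|c\|_2^2 .
\end{align}
Taking square roots, we get $\|Y\|_2\le\|H\|_2+\tau\|c\|_2$. Next, testing
\eqref{eq:EL} with $b^{p-1}v$ gives
$\|c\nabla v\|_2^2=\int c\,v\cdot(H-(p-1)Y)$. We have $s>1$ wherever $b>1/k$.
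Together with H\"older's inequality, this yields
\begin{align}\label{eq:bp}
 (1-t\|\psi\|_\infty)\left(\|b\|_p^p-k^{-p}|\Omega_k|\right)
 \le\|c\nabla v\|_2^2
 \le pR'\left(\|b\|_p^{p-1}\|h\|_p+\tau\|b\|_p^p\right).
\end{align}
For all small $t$, the case $p=2$ of \eqref{eq:bp} and \eqref{eq:bochner}
gives
\begin{align}\label{eq:uniform}
 \|b\|_2+\|b\nabla v\|_2+\|\nabla v\nabla b\|_2+\|b\nabla^2v\|_2\le C .
\end{align}
Considering separately the ranges $s\le1$, $1<s<1+1/k$ and $s\ge1+1/k$, we
find
\[
 |F_k(s)|\le b|s-1|\le\frac{2+b+b^2|\nabla v|^2}k,\qquad
 (s-1)_+\le\frac1k+\frac{b^2|\nabla v|^2}{k^2}.
\]
Consequently, for every measurable $E\subset\Omega_k$,
\begin{align}\label{eq:small}
 \int_{\Omega_k}\left(|F_k(s)|+b|s-1|+(s-1)_+\right)\le\frac Ck,\qquad
 \int_E|\nabla v|^2\le3|E|+\frac C{k^2}.
\end{align}

\emph{(iii) Choice of parameters.} Test \eqref{eq:EL} with $v-u$, and use
\[
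 2\nabla v:\nabla(v-u)=|\nabla v-\nabla u|^2+(1-|\nabla u|^2)+(s-1)-t\psi
\]
in $\Omega$. By \eqref{eq:uniform}, the integral over
$\Omega_k\setminus\Omega$ is at least $-C|\Omega_k\setminus\Omega|^{1/2}$. So
the nonnegative quantity
\[
 \mathcal{D}=\int_\Omega b\left(|\nabla v-\nabla u|^2+1-|\nabla u|^2\right)
 +2\int_\Omega\kappa|v-u|^2
\]
satisfies
\[
 \mathcal{D}\le t\int\psi b+2\int g\cdot(v-u)+\frac Ck
 +C|\Omega_k\setminus\Omega|^{1/2}.
\]
Fix $t$ and let $k\to\infty$. By \eqref{eq:small}, a subsequence of the maps
$v$ converges weakly in $H^1(\Omega)$. By \eqref{eq:small} and convexity, the
limit $v_t$ satisfies $|\nabla v_t|^2\le1-t\psi$, so \eqref{eq:tilt} applies
to it. We can therefore choose $k=k(t)\ge1/t$ such that
\begin{align}\label{eq:selection}
 0\le\mathcal{D}\le t\left(\int\psi b-\Lambda+t\right).
\end{align}

\emph{(iv) The limit and (R1).} From now on $k=k(t)$, and $t\to0$ along a
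sequence for which $b\rightharpoonup a$ in $L^2(\Omega)$. By
\eqref{eq:selection}, $\int\psi a\ge\Lambda$ and $\mathcal{D}\to0$. In
particular $a(1-|\nabla u|^2)=0$, and $v\to u$ strongly in $L^2(\Omega)$ and
weakly in $H^1(\Omega)$. If $g\in L^p$, then $h\to g$ in $L^p$ by dominated
convergence, and \eqref{eq:bp} gives $\|a\|_p\le pR'\|g\|_p$. Moreover,
$\mathcal{D}\to0$ implies
\begin{align}\label{eq:strong}
 b(\nabla v-\nabla u)\to0,\qquad b(\nabla v^\tp\nabla v-A)\to0
 \qquad\text{in }L^1(\Omega).
\end{align}
By \eqref{eq:uniform} and \eqref{eq:small}, the integrals of $b|\nabla v|$ and
$b|\nabla v|^2$ over $\Omega_k\setminus\Omega$ tend to zero. Passing to the
limit in \eqref{eq:EL} proves (R1).

\emph{(v) Proof of (R2).} Testing \eqref{eq:EL} with $\nabla v\,\xi$ gives
\[
 \int_{\Omega_k}b\,(\nabla v^\tp\nabla v):\nabla\xi+\tfrac12I(\xi)
 =\int_\Omega h\cdot(\nabla v\,\xi),\qquad
 I(\xi)=\int_{\Omega_k}b\,\xi\cdot\nabla|\nabla v|^2 .
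\]
By step (iv), it suffices to show that $I(\xi)\to0$. Let
$\chi\in C_c^\infty(\Omega;[0,1])$. Since
$b\nabla|\nabla v|^2=\nabla F_k(s)-tb\nabla\psi$,
\[
 I(\chi\xi)=-\int F_k(s)\dv(\chi\xi)-t\int b\,\chi\,\xi\cdot\nabla\psi
 \longrightarrow0 .
\]
On the other hand,
\[
 |I((1-\chi)\xi)|\le C\|b\nabla^2v\|_2\,
 \|\nabla v\|_{L^2(\Omega_k\cap\{\chi\ne1\})} .
\]
By \eqref{eq:uniform} and \eqref{eq:small}, the upper limit of the right side
is at most $C|\Omega\cap\{\chi\ne1\}|^{1/2}$, which can be made arbitrarily
small.

\emph{(vi) Proof of (R3).} Fix $\chi\in C_c^\infty(\Omega;[0,1])$ and $M>0$,
and put $T=\min(b,M)$. Let $u_z=u(\cdot+z)$, where $|z|$ is less than the
distance from $\supp\chi$ to $\partial\Omega$. Testing \eqref{eq:EL} with
$\chi^2T(v-u_z)$ gives
\[
 \int\chi^2Tb\,\nabla v:\nabla(v-u_z)=\int\chi T\,q\cdot(v-u_z),\qquad
 q=\chi h-\chi\mathbf{1}_{\{b<M\}}\nabla v\nabla b-2b\nabla v\nabla\chi .
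\]
By \eqref{eq:uniform}, $\|q\|_2\le C_\chi$, with $C_\chi$ independent of $M$.
On $\supp\chi$ we have $|\nabla u_z|\le1$, and therefore
\[
 2\nabla v:\nabla(v-u_z)\ge|\nabla v-\nabla u_z|^2+(s-1)-t\psi .
\]
For fixed $M$, the last two terms contribute $o(1)$. We use $b\ge T$ in the
first term, and then replace $v$ by $u$ using $\mathcal{D}\to0$. This gives
\begin{align}\label{eq:shift}
 \int\chi^2T^2|\nabla u-\nabla u_z|^2\le2\int\chi T\,q\cdot(u-u_z)+o(1).
\end{align}
Along a subsequence, $\chi^2T^2$ and $T$ have weak-$*$ limits $\omega$ and
$a_M$ in $L^\infty(\Omega)$. Define the bounded function
\[
 \mathcal{E}(z)=\int\omega\left(|\nabla u_z-\nabla u|^2
 +|\nabla u_{-z}-\nabla u|^2\right).
\]
Add \eqref{eq:shift} for $z$ and $-z$, apply the Cauchy--Schwarz inequality,
and pass to the limit. Since
$u_z+u_{-z}-2u=\int_0^1(\nabla u_{\theta z}-\nabla u_{-\theta z})z\,d\theta$
a.e., we obtain
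\[
 \mathcal{E}(z)\le2C_\chi\left(\int\omega\,|u_z+u_{-z}-2u|^2\right)^{1/2}
 \le2\sqrt2\,C_\chi|z|\sup_{0\le\theta\le1}\mathcal{E}(\theta z)^{1/2}.
\]
Taking the supremum over the segment $[0,z]$ gives
$\mathcal{E}(z)\le8C_\chi^2|z|^2$. Finally, $\chi^2a_M^2\le\omega$ by
convexity, and $\|a-a_M\|_1\le C/M$ because $0\le b-T\le b^2/M$. Letting
$M\to\infty$ and using Fatou's lemma proves (R3).
\end{proof}

\begin{corollary}\textbf{\textit{(Identification of all
multipliers)}}\label{cor:all}
Suppose that $u$ maximizes $\int g\cdot v$ among Lipschitz maps with
$|\nabla v|\le1$. Then $(u,g)$ has exactly one regular multiplier $a$, and
$\|a\|_p\le p\|u\|_\infty\|g\|_p$ for $2\le p<\infty$. Let $\nu$ be a
nonnegative Borel measure on $\X$ with $\nu(\X)=\int g\cdot u$ and
\begin{align}\label{eq:support}
 2\int g\cdot(v-u)\le-\int\psi\,d\nu\qquad
 \text{whenever }\psi\in C_c^\infty(\Omega)\text{ and }|\nabla v|^2\le1-\psi .
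\end{align}
Then $\nu=a\,dx$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:exist} with $\psi=0$ and $\Lambda=0$ gives existence. By
Proposition~\ref{prop:unique}, the multiplier does not depend on $\psi$,
$\Lambda$ or $R'$, so we may let $R'\downarrow\|u\|_\infty$. Taking
$\Lambda=\int\psi\,d\nu$ shows that $\int\psi a\ge\int\psi\,d\nu$ for every
$\psi\in C_c^\infty(\Omega)$. Replacing $\psi$ by $-\psi$ gives $\nu=a\,dx$ in
$\Omega$. By (R1), $\int a=\int g\cdot u=\nu(\X)$, so
$\nu(\partial\Omega)=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (Unique multiplier)}

\emph{(i) Minimizer and saddle points.} A minimizer $f^*$ exists by the
Arzel\`a--Ascoli theorem, and it is unique by strict convexity, as
in~\cite{KAP}. The function $J$ is convex and nonincreasing. It is bounded on
$\{\|\psi\|_\infty\le\alpha^2/2\}$, where constant maps are feasible. Hence
$\partial J(0)\ne\emptyset$.

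If $-\lambda\in\partial J(0)$, then $\lambda\ge0$, and for every
$f\in W^{1,\infty}(\X;\Y)$,
\[
 L_\sigma(f)\ge J(G_f)\ge L_\sigma(f^*)-\lambda(G_f).
\]
Taking $f=f^*$ gives $\lambda(G_{f^*})=0$, so $(f^*,\lambda)$ is a saddle
point. Conversely, let $(f,\lambda)$ be a saddle point. Maximality in
$\lambda$ gives $G_f\le0$ and $\lambda(G_f)=0$. Minimality in $f$ then gives
$f=f^*$ and $J(\psi)\ge J(0)-\lambda(\psi)$ for all $\psi$. The saddle points
are thus exactly the pairs $(f^*,\lambda)$ with $-\lambda\in\partial J(0)$. We
fix one of them.

\emph{(ii) Reaction of the output constraint.} Let $\varphi:\X\to\R^m$ be
Lipschitz, and let $f_t$ be the nearest-point projection of $f^*+t\varphi$
onto $\Y$. Then $|f_t-f^*|\le|t||\varphi|$ and
$|\nabla f_t|\le|\nabla f^*+t\nabla\varphi|$. Therefore
\[
 0\le\mathcal{L}_\sigma(f_t,\lambda)-\mathcal{L}_\sigma(f^*,\lambda)
 \le K|t|\int|\varphi|\,d\mu+t\,\lambda(\nabla f^*:\nabla\varphi)+O(t^2).
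\]
It follows that $|\lambda(\nabla f^*:\nabla\varphi)|\le K\int|\varphi|\,d\mu$.
So there is a measurable $\gamma$ with $|\gamma|\le K$ and
\[
 \lambda(\nabla f^*:\nabla\varphi)=-\int\gamma\cdot\varphi\,d\mu
 \qquad\text{for all Lipschitz }\varphi .
\]
Put $\zeta=\gamma-g_{f^*}$. For $y\in\Y$ and Lipschitz $\chi:\X\to[0,1]$,
differentiate the Lagrangian along $f^*+t\chi(y-f^*)$ at $t=0^+$. This gives
$\int\chi\,\zeta\cdot(y-f^*)\,d\mu\le0$. Using a countable dense set of points
$y$, we conclude that $\zeta\in N_\Y(f^*)$ a.e. For a.e.\ $x$, the function
$x'\mapsto\zeta(x)\cdot f^*(x')$ is then maximal and differentiable at $x$.
Hence
\begin{align}\label{eq:normal}
 (\nabla f^*)^\tp\zeta=0\quad\text{a.e.}
\end{align}

\emph{(iii) Identification of the multiplier.} Let $y_0$ be the center of a
ball of radius $R$ containing $\Y$. Put
\[
 u=(f^*-y_0)/\alpha,\qquad g=-\rho\gamma/\alpha\in L^2 .
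\]
Then $\lambda(\nabla u:\nabla\varphi)=\int g\cdot\varphi$ and
$\lambda(|\nabla u|^2)=\lambda(1)$. It follows that
$\int g\cdot u=\lambda(1)$ and that, for every Lipschitz $v$,
\[
 2\int g\cdot(v-u)=\lambda\left(2\nabla u:\nabla(v-u)\right)
 \le\lambda\left(|\nabla v|^2-1\right).
\]
So Corollary~\ref{cor:all} applies, with $\nu$ the measure that represents
$\lambda$ on $C(\X)$. We obtain $\lambda(\psi)=\int\psi a$ for all
$\psi\in C(\X)$, where $a$ is the regular multiplier for $(u,g)$.

By \eqref{eq:normal}, $\nabla u^\tp g=-\rho\,\nabla u^\tp g_{f^*}/\alpha$ does
not depend on the saddle point we fixed. By Proposition~\ref{prop:unique},
neither does $a$. Define $\lambda^*=a/\rho\in L^1(\X,\mu)$. Item~5 is proved,
and it implies that at most one saddle point has an integrable multiplier.

\emph{(iv) The remaining claims.} Items~1 and~2 follow from (R1), and
\eqref{eq:poisson} determines $\zeta$. Item~3 follows from
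Corollary~\ref{cor:all}, since $|u|\le R/\alpha$ and $|g|\le K\rho/\alpha$.
Item~4 is (R3). By convexity and \eqref{eq:poisson}, every
$f\in W^{1,\infty}(\X;\Y)$ satisfies
\[
 \mathcal{L}_\sigma(f,\lambda^*)-\mathcal{L}_\sigma(f^*,\lambda^*)
 \ge-\int\zeta\cdot(f-f^*)\,d\mu\ge0 .
\]
Together with item~2, this shows that $(f^*,\lambda^*)$ is a saddle point.
Finally, all elements of $\partial J(0)$ take the value
$-\int\psi\lambda^*d\mu$ at $\psi\in C(\X)$. The formula for one-sided
derivatives in Appendix~\ref{app:prelim}, applied to $\pm\psi$, gives item~6.
\qed

\section{Proof of Theorem~\ref{thm:beckmann} (Vector-valued transport
density)}

Since $\int g=0$, the Arzel\`a--Ascoli theorem gives a maximizer $u$ of
$\int g\cdot v$ over $\{|\nabla v|\le1\}$ with
$\|u\|_\infty\le\diam(\Omega)$. Let $a$ be its regular multiplier. By (R1),
the measure $a\nabla u\,dx$ is feasible in \eqref{eq:beckmann} and has mass
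$\int a=\int g\cdot u$.

Let $V$ be feasible, and let $v$ be Lipschitz with $|\nabla v|\le c$ a.e.\ for
some $c\in C(\X)$. Dilating about a point of $\Omega$ and mollifying gives
smooth maps $v_n\to v$ with $|\nabla v_n|\le c+o(1)$ uniformly on $\X$. Hence
$\int g\cdot v\le\int c\,d|V|$. Taking $v=u$ and $c=1$ shows that
$a\nabla u\,dx$ is a minimizer.

If $V$ is any minimizer, taking $c=1-\psi/2\ge\sqrt{1-\psi}$ shows that
$\nu=|V|$ satisfies \eqref{eq:support}. Thus $|V|=a\,dx$, and $V=aU\,dx$ with
$|U|=1$. The constraint in \eqref{eq:beckmann} now extends to Lipschitz test
maps, so $\int aU:\nabla u=\int g\cdot u=\int a$. This forces $U=\nabla u$
a.e.\ on $\{a>0\}$. The $L^p$ bound is that of Corollary~\ref{cor:all}. \qed

\section{Proof of Theorem~\ref{thm:singular} (No integrable multiplier below
$L^2$)}

We first take $d=3$ and $m=2$, and work on $\R^2\times\T$ with coordinates
$(x,z)$. The notation of this section is independent of that of
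Appendix~\ref{app:linear}. Write
\[
 r=|x|,\qquad e=x/r,\qquad Q_s=\{r\le s\},\qquad u_0(x,z)=x,
\]
so that $|\nabla u_0|^2=2$.

\medskip
\emph{(i) A solution of Burgers' equation.} For $|t|<1$, the relation
$z=\tau+t\sin\tau$ defines a diffeomorphism $z\mapsto\tau$ of $\T$. Set
\[
 W(t,z)=-\cos\tau+\frac t2\sin^2\tau,\qquad
 D(t,z)=\partial_z\tau=\frac1{1+t\cos\tau}.
\]
From $\partial_t\tau=-D\sin\tau$ we get
\begin{align}\label{eq:burgers}
 W_z=\sin\tau,\qquad W_t+\tfrac12W_z^2=0,\qquad D_t+(DW_z)_z=0 .
\end{align}
Also $|W|\le2$ and $D(0,\cdot)=1$. The function $D_*=D(\frac12,\cdot)$ is
smooth, positive and nonconstant, and it has mean $1$.

\medskip
\emph{(ii) A reduced problem in one shell.} Let $1<r_-<r_+\le2$, $1\le p<2$
and $\eps>0$. We construct smooth functions $v:Q_{r_+}\to\R^2$ and
$P,S:Q_{r_+}\to[0,\infty)$ such that:
\begin{enumerate}
\item[(a)] $\dv_xv+\frac12|\partial_zv|^2=-P$ and $PS=0$;
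\item[(b)] $v=0$, $P=0$ and $S=D_*(z)$ in a neighborhood of $Q_{r_-}$;
\item[(c)] $v$ is parallel to $e$, $|\partial_z^2v|\le\eps$, $P=0$ and $S=1$
near $\{r=r_+\}$;
\item[(d)] $\|\nabla_xS+\partial_z(S\,\partial_zv)\|_p\le\eps$.
\end{enumerate}

Fix $r_-<c_1<c_2<r_+$, identify $\R^2$ with $\mathbb{C}$, and let $N$ be a
large integer. Constants in this step do not depend on $N$. Let
$\Theta:[0,\infty)\to\R$ be smooth, constant near $0$, and equal to $\log$ on
$[1,\infty)$. For $i=1,2$ put
\[
 s_N=\exp(-\sqrt N),\qquad q_i(x)=\left|1-(x/c_i)^N\right|,\qquad
 \Gamma_i=\frac{\log s_N+\Theta(q_i/s_N)}N .
\]
The set $\{q_i\le3s_N\}$ lies in $N$ discs of radius $Cs_N/N$ centered on the
circle $r=c_i$, and $|\nabla q_i|\le CN$ on these discs. The function
$\Gamma_i$ is smooth. On $\{q_i>s_N\}$ it equals $N^{-1}\log q_i$ and is
harmonic.

Where $(r/c_i)^N\ge2$, the function $q_i$ is within a factor $2$ of
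$(r/c_i)^N$. Elsewhere $|\Gamma_i|\le C/\sqrt N$. Thus
$\Gamma_i\to\log^+(r/c_i)$ uniformly. By harmonicity, the convergence holds
with all derivatives on compact sets that avoid the circle $r=c_i$. Let
\[
 \bar h=\frac12-\frac{\log^+(r/c_1)-\log^+(r/c_2)}{2\log(c_2/c_1)},\qquad
 \tilde h=\frac12-\frac{\Gamma_1-\Gamma_2}{2\log(c_2/c_1)},\qquad
 h=\chi\tilde h+(1-\chi)\bar h,
\]
where $\chi=\chi(r)$ is a fixed smooth cutoff, compactly supported in
$(r_-,r_+)$ and equal to $1$ near $[c_1,c_2]$. For large $N$, the function $h$
is smooth and $|h|\le3/4$. It equals $\frac12$ near $\{r\le r_-\}$ and $0$
near $\{r=r_+\}$. Moreover $\Delta h=k_1+k_2$ with smooth $k_1,k_2$ satisfying
\[
 \supp k_1\subset\{\min(q_1,q_2)\le s_N\},\qquad
 \supp k_2\subset\supp\nabla\chi,\qquad \eps_N:=\|k_2\|_\infty\to0 .
\]

Let $\eta_0:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,2]$ and to $1$
on $[3,\infty)$. Put $\eta=\eta_0(q_1/s_N)\,\eta_0(q_2/s_N)$. Since $p<2$,
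\begin{align}\label{eq:capacity}
 \int|\nabla\eta|^p\,dx
 \le CN\left(\frac{s_N}N\right)^2\left(\frac N{s_N}\right)^p
 =CN^{p-1}s_N^{2-p}\longrightarrow0 .
\end{align}
Choose a smooth function $k_3(x)\ge2|k_1(x)|$ supported in $\{\eta=0\}$. With
$W$ and $D$ evaluated at $(h(x),z)$, define
\[
 P=k_3-Wk_1,\qquad S=\eta D,\qquad v=W\nabla h+\frac{\Phi(x,z)}r\,e,
\]
where $\Phi$ is still to be chosen. Then $P\ge0$ and $PS=0$. By
\eqref{eq:burgers},
\[
 \dv_xv+\tfrac12|\partial_zv|^2
 =W\Delta h+\frac{\Phi_r+h_rW_z\Phi_z}r+\frac{\Phi_z^2}{2r^2}.
\]
In terms of $\Psi(x,\tau)=\Phi(x,\tau+h(x)\sin\tau)$, the equation in (a)
becomes
\begin{align}\label{eq:HJ}
 \Psi_r+B\Psi_\tau^2=F,\qquad
 B=\frac1{2r(1+h\cos\tau)^2},\qquad
 F=-r\left[k_3+k_2\left(\tfrac h2\sin^2\tau-\cos\tau\right)\right].
\end{align}
The large coefficient $h_r$ has disappeared. Since $k_3$ does not depend on
$\tau$, we have on $\{r_-\le r\le r_+\}$
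\[
 |B|+|B_\tau|+|B_{\tau\tau}|\le C,\qquad
 |F_\tau|+|F_{\tau\tau}|\le C\eps_N .
\]

We solve \eqref{eq:HJ} with $\Psi=0$ at $r=r_-$, treating the polar angle as a
parameter. Along the characteristics $d\tau/dr=2B\Psi_\tau$, the quantities
$p_1=\Psi_\tau$ and $p_2=\Psi_{\tau\tau}$ satisfy
\[
 \frac{dp_1}{dr}=F_\tau-B_\tau p_1^2,\qquad
 \frac{dp_2}{dr}=F_{\tau\tau}-B_{\tau\tau}p_1^2-4B_\tau p_1p_2-2Bp_2^2 .
\]
They vanish initially, so $|p_1|+|p_2|\le C\eps_N$ for large $N$, as long as
the solution exists. The Jacobian of the characteristic flow has the bounded
logarithmic derivative $2B_\tau p_1+2Bp_2$, so characteristics do not cross.
The solution therefore exists up to $r=r_+$ and is smooth in all variables.
Since $F=0$ near $r=r_-$, it vanishes there, and we extend it by zero. Because
$|h|\le3/4$, we also have
\begin{align}\label{eq:Phi}
 |\Phi_z|+|\Phi_{zz}|\le C\eps_N .
\end{align}
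This proves (a), (b) and (c) for large $N$. Finally, \eqref{eq:burgers} gives
\[
 \nabla_xS+\partial_z(S\,\partial_zv)
 =D\nabla\eta+\frac\eta r\,\partial_z(D\Phi_z)\,e ,
\]
and (d) follows from \eqref{eq:capacity} and \eqref{eq:Phi}.

\medskip
\emph{(iii) Insertion of one shell.} A pair of smooth functions
$u:Q_3\to\R^2$ and $a:Q_3\to[0,\infty)$ is \emph{admissible with radius $s$
and profile $M$} if
\[
 |\nabla u|^2\le2,\qquad a\,(2-|\nabla u|^2)=0,\qquad
 |\nabla u-\nabla u_0|<\tfrac12\qquad\text{on }Q_3,
\]
and if $u=u_0$ and $a=M(z)$ on $Q_s$. Its \emph{source} is
$g=-\dv(a\nabla u)$, which vanishes on $Q_s$.

Let $(u,a)$ be admissible with radius $r_+\le2$ and profile $M$. Let
$1<r_-<r_+$, $1\le p<2$ and $\eps_0>0$. We claim that for every sufficiently
large integer $j$ there is an admissible pair $(\hat u,\hat a)$ with radius
$r_-$ and profile $M(z)D_*(jz)$, such that $\supp\hat a\subset\supp a$ and
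\begin{align}\label{eq:step}
 \|\hat u-u\|_{C^1(Q_3)}+\|\hat u-u\|_{C^2(\{r_+\le r\le3\})}
 +\|\hat g-g\|_p\le\eps_0 .
\end{align}

Take $v,P,S$ from step (ii), with a small $\eps$ to be fixed below, and let
$\delta=1/j$. On $\{r_-\le r\le r_+\}$ we look for
$v_\delta=v+\phi_\delta e$, with $\phi_\delta=0$ at $r=r_-$, such that
\[
 \dv_xv_\delta+\tfrac12|\partial_zv_\delta|^2
 +\tfrac{\delta^2}2|\nabla_xv_\delta|^2=-P .
\]
For $\delta=0$, the zero function solves this scalar equation, and the
coefficient of $\partial_r\phi_\delta$ is $1$. By \eqref{eq:char}, a smooth
solution exists for small $\delta$, and $v_\delta\to v$ in $C^2$. By (b) and
uniqueness, $v_\delta=0$ near $r=r_-$, and we extend it by zero. On $Q_{r_+}$
define
\[
 \hat u(x,z)=x+\delta^2v_\delta(x,jz),\qquad \hat a(x,z)=M(z)\,S(x,jz).
\]
Then $|\nabla\hat u|^2=2-2\delta^2P(x,jz)$. Hence $|\nabla\hat u|^2\le2$ and
$\hat a\,(2-|\nabla\hat u|^2)=0$. Also $\hat u-u_0=O(\delta)$ in $C^1$, and
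\[
 \dv(\hat a\nabla\hat u)
 =M(z)\left[\nabla_xS+\partial_z(S\,\partial_zv)\right](x,jz)+o(1)
\]
uniformly as $\delta\to0$. By (d), the $L^p(Q_{r_+})$ norm of this expression
is at most $\|M\|_\infty\eps+o(1)$.

By (c), near $r=r_+$ we can write $\hat u=u+\phi e$, where $\phi$ is
$C^1$-small and solves
\begin{align}\label{eq:outer}
 |\nabla(u+\phi e)|^2=|\nabla u|^2 .
\end{align}
The trace of $\phi$ on $\{r=r_+\}$ has $C^2$ norm at most $C\eps+o(1)$, with
$C$ absolute. Indeed, its second $z$-derivative is controlled by (c), and the
trace and its other derivatives up to order two are $O(\delta)$. Equation
\eqref{eq:outer} depends only on $u$. Its derivative with respect to
$\partial_r\phi$ at $\phi=0$ is $2e\cdot\partial_ru>1$. By
Appendix~\ref{app:prelim}, $\phi$ continues smoothly to a solution of
\eqref{eq:outer} on $\{r_+\le r\le3\}$. There it is as small as we wish in
$C^2$, provided that first $\eps$ and then $\delta$ is small.

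On $\{r_+\le r\le3\}$ set $\hat u=u+\phi e$ and $\hat a=a$. Then
$|\nabla\hat u|=|\nabla u|$, and $\hat g-g=-\dv(a\nabla(\phi e))$ is uniformly
small. The function $\hat a$ is smooth across $r=r_+$ by (c). Fixing $\eps$
small enough, we obtain \eqref{eq:step} and
$|\nabla\hat u-\nabla u_0|<\frac12$ for all large $j$. This proves the claim.

\medskip
\emph{(iv) Iteration.} Let $\Omega=\{|x|<3\}\times(-\pi,\pi)$. Choose a
nonnegative $M_0\in C_c^\infty(-\pi,\pi)$ with integral $1$, and a nonnegative
$\chi_0\in C_c^\infty(\{|x|<3\})$ equal to $1$ for $|x|\le2$. With
$a_0=\chi_0M_0$, the pair $(u_0,a_0)$ is admissible with radius $2$. For
$n\ge1$, apply step (iii) with $r_-=1+2^{-n}$, $p=2-1/n$ and $\eps_0=2^{-n}$.
We obtain admissible pairs $(u_n,a_n)$ with sources $g_n$ and profiles
\[
 M_n=M_0\Pi_n,\qquad\Pi_n(z)=\prod_{i=1}^nD_*(j_iz).
\]

Let $\theta$ be the mean of $\sqrt{D_*}$. By Jensen's inequality, $\theta<1$.
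As $j\to\infty$, the functions $D_*(jz)$ and $\sqrt{D_*(jz)}$ converge weakly
to $1$ and $\theta$. We can therefore choose each $j_n$ so large that the
following strict inequalities, which hold for $n=0$, remain true:
\begin{align}\label{eq:kakutani}
 \int_\T M_n>\frac12,\qquad
 \int_\T\Pi_n\Pi_i^{-1/2}<7\theta^i\quad(0\le i\le n).
\end{align}
A subsequence of $M_n\,dz$ converges weakly to a measure $\nu$ of mass at
least $\frac12$. If $\nu$ had a density $M_\infty$, then \eqref{eq:kakutani}
would give, for every $i$,
\[
 \left(\int\sqrt{M_\infty}\right)^2
 \le\int M_\infty\Pi_i^{-1/2}\int\Pi_i^{1/2}
 \le49\|M_0\|_\infty\theta^{2i}.
\]
This would force $M_\infty=0$. So $\nu$ is not absolutely continuous.

By \eqref{eq:step}, $u_n\to u$ in $C^1(Q_3)$, and $u$ is $C^2$ on
$\{1<r\le3\}$. Likewise $g_n\to g$ in $L^p$ for every $p<2$. We have
$|\nabla u|^2\le2$, $e\cdot\partial_ru\ge\frac12$, and $\nabla u=\nabla u_0$
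on $Q_1$. The functions $a_n$ are supported in a fixed compact subset of
$\Omega$, and $2\int a_n=\int g_n\cdot u_n$ is bounded. A further subsequence
converges weakly to a measure $\mathfrak{a}\ge0$ with
$2\mathfrak{a}(\Omega)=\int g\cdot u$ and
\begin{align}\label{eq:limit}
 \int\nabla u:\nabla\varphi\,d\mathfrak{a}=\int g\cdot\varphi
 \qquad\text{for all }\varphi\in C^1(\overline\Omega;\R^2).
\end{align}
In particular $\int g=0$. On $\{r<1\}$ we have $\mathfrak{a}=dx\otimes\nu$, so
$\mathfrak{a}$ is not absolutely continuous. If $f$ is Lipschitz and
$|\nabla f|^2\le2$, then
$\int g_n\cdot(f-u_n)=\int a_n(\nabla u_n:\nabla f-2)\le0$. In the limit,
\begin{align}\label{eq:optimal}
 \int g\cdot(f-u)\le0\qquad\text{whenever }|\nabla f|^2\le2 .
\end{align}

\medskip
\emph{(v) No function solves \eqref{eq:limit}.} Suppose that \eqref{eq:limit}
also holds with $a\in L^1(\Omega)$ in place of $\mathfrak{a}$. The signed
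measure $w=a\,dx\,dz-\mathfrak{a}$ on $\Omega$ then satisfies
$\int\nabla u:\nabla\varphi\,dw=0$ for all
$\varphi\in C^1(\overline\Omega;\R^2)$. Given
$\psi\in C_c^\infty(\Omega\cap\{r>1\})$, consider the linear equation
\[
 \nabla u:\nabla(\phi e)
 =(\nabla u^\tp e)\cdot\nabla\phi+(\nabla u:\nabla e)\,\phi=\psi .
\]
Its coefficients are $C^1$ on $\{1<r\le3\}$ and periodic in $z$. The radial
component of $\nabla u^\tp e$ is at least $\frac12$. Integrating outward along
characteristics gives a $C^1$ solution that vanishes for $r$ near $1$, which
we extend by zero. Taking $\varphi=\phi e$ gives $\int\psi\,dw=0$.

Thus $w$ is carried by $Q_1$, where $\nabla u=\nabla u_0$, and so
$\int\dv_x\varphi\,dw=0$ for all $\varphi$. Every
$\psi\in C_c^\infty(\Omega)$ equals $\dv_x\varphi$ for
$\varphi=(\int_0^{x_1}\psi,\,0)$. Hence $w=0$, which is impossible because
$\mathfrak{a}$ is not absolutely continuous.

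For general $d\ge3$ and $m\ge2$, replace $\Omega$ by
$\Omega\times(0,1)^{d-3}$ and $\mathfrak{a}$ by its product with Lebesgue
measure. Let $u$ and $g$ be independent of the new variables, and append
$m-2$ zero components to both. The proofs of \eqref{eq:limit} and
\eqref{eq:optimal} are unchanged. An integrable solution of \eqref{eq:limit}
would yield one in dimension three, by integration over the new variables, so
none exists.

\medskip
\emph{(vi) The learning problem.} Let $\X=\overline\Omega$, and now write $x$
for a point of $\X$. Set
\[
 f^*=\frac\alpha{\sqrt2}\,u,\qquad\rho=\frac{1+|g|}{\int_\Omega(1+|g|)} .
\]
Then $\rho$ satisfies item~1, and $g/\rho$ is bounded. Let $\sigma$ be the law
of $(x,y)$, where $x$ has density $\rho$ and
\[
 y=f^*(x)+g(x)/\rho(x)+\xi ,
\]
with $\xi$ independent of $x$ and uniform in the unit ball of $\R^m$. This law
is absolutely continuous. Let $\Y$ be a closed ball whose interior contains
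the range of $f^*$ and all the labels. For every feasible $f$,
\eqref{eq:optimal} gives
\[
 L_\sigma(f)-L_\sigma(f^*)
 =\frac12\int|f-f^*|^2\,d\mu-\int g\cdot(f-f^*)
 \ge\frac12\int|f-f^*|^2\,d\mu .
\]
So $f^*$ is the unique minimizer, and item~2 holds.

Any saddle point has first component $f^*$. If its multiplier $\lambda$ were
in $L^1(\X,\mu)$, differentiating the Lagrangian along $f^*+t\varphi$ would
show that $\alpha\rho\lambda/\sqrt2\in L^1(\Omega)$ solves \eqref{eq:limit}.
This contradicts step (v) and proves item~3.

Finally, the measure $\nabla u\,\mathfrak{a}$ is feasible in
\eqref{eq:beckmann}, with mass at most $\int g\cdot u/\sqrt2$. An absolutely
continuous minimizer $V$ would therefore satisfy
\[
 \int\nabla u:V=\int g\cdot u\ge\sqrt2\int|V| .
\]
Since $|\nabla u|\le\sqrt2$, this forces $V=a\nabla u$ with
$a=|V|/\sqrt2\in L^1(\Omega)$, again contradicting step (v). \qed

\end{document}
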